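\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{\huge Stable Desynchronization for Wireless Sensor Networks:\\ A Short Proof of Local Stability for the Single-Hop and Star Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choochaisri, Apicharttrisorn and Intanagonwiwat \cite{source} model two desynchronization algorithms by difference equations. With the published step size, they conclude that equal spacing of the $n$ nodes is locally stable for DWARF on a single-hop network if $n\le 1.29\times10^7$, and for M-DWARF on a star if $n\le 299{,}307$. We give one short proof of both statements. First, we linearize in the phases instead of the phase intervals, which turns the force into a symmetric operator. Then, a one-line energy identity, classical for relaxation methods \cite{reich,ostrowski}, shows that each period shrinks every small perturbation. The proof needs no determinant, no theorem locating roots or eigenvalues, and no distinction between even and odd $n$. For the same equations and step size, it gives local exponential convergence when $3\le n\le 3.17\times10^9$ (DWARF) and $3\le n\le299{,}307$ (M-DWARF on a star).
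\end{abstract}

\section{Stability Analysis of DWARF (the Single-Hop Model)}

We first write the dynamic system of \cite{source} in terms of phases. Place $n\ge3$ nodes on a circle of length $T$, and list their phases in increasing order as $x_i$, $i\in\mathbb Z$, with $x_{i+n}=x_i+T$. The phase intervals are $\Delta_i=x_i-x_{i-1}$. Node labels and interval labels are taken modulo $n$. Each node is repelled by the
\[
m=\lfloor (n-1)/2\rfloor
\]
nodes on either side of it. To treat both algorithms together, we allow real weights $w_1,\dots,w_m$ in the force:
\begin{equation}\label{eq:force}
F_i=T\sum_{j=1}^m w_j\left(\frac1{x_i-x_{i-j}}-\frac1{x_{i+j}-x_i}\right).
\end{equation}
Every denominator is a sum of $j$ consecutive intervals, so $F_i$ is a function of $\Delta=(\Delta_1,\dots,\Delta_n)$. Node $i$ \emph{moves} by adding $KF_i$ to its phase, which adds $KF_i$ to $\Delta_i$ and subtracts it from $\Delta_{i+1}$. Here $K>0$ is the step size. We put
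\[
A=\frac{Kn^2}{T},\qquad s_k=\sum_{j=1}^k\frac1{j^2}<\frac{\pi^2}6 .
\]
The \emph{published step size} $K=38.597\,n^{-1.874}\,T/1000$ (\cite{dwarf,concepts}) gives $A=0.038597\,n^{0.126}$.

In DWARF all $w_j$ equal $1$. In one step node $0$ moves, and then every label is lowered by one:
\begin{equation}\label{eq:dwarf}
G(\Delta)=(\Delta_2,\dots,\Delta_{n-1},\ \Delta_n+KF_0,\ \Delta_1-KF_0).
\end{equation}
This is the system of \cite[Section I]{source} for both parities of $n$. As in that system, when $n$ is even the opposite node $i+n/2$ exerts no force on node $i$, even away from the equilibrium. All our results concern this model. (For $n\le2$ its force is an empty sum and no node ever moves.)

All forces vanish at the equilibrium $\Delta^*=(T/n,\dots,T/n)$, and every move preserves $\sum_i\Delta_i$. Since the intervals add up to $T$, the possible perturbations of $\Delta^*$ lie in
\[
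V=\Big\{\delta\in\mathbb R^n:\sum_i\delta_i=0\Big\}.
\]
Write $|\cdot|$ for the Euclidean norm. We call a system $\Delta\mapsto P(\Delta)$ \emph{stable} if
\begin{itemize}
\item[(a)] its Jacobian at $\Delta^*$ has the simple eigenvalue $1$, and all other eigenvalues satisfy $|\lambda|<1$; and
\item[(b)] there are $C>0$ and $\rho\in(0,1)$ such that $|P^t(\Delta^*+\delta)-\Delta^*|\le C\rho^t|\delta|$ for all sufficiently small $\delta\in V$ and all $t\ge0$.
\end{itemize}
The analysis in \cite{source}, the only earlier proof that we know, places the eigenvalues in the closed unit disc. It uses a characteristic polynomial and the Hirst--Macey root bound for DWARF, and Gershgorin's theorem for M-DWARF. Property (a) contains that conclusion. Property (b) is the return to equilibrium asserted there, which a bound by the closed disc alone would not imply.

\subsection{Linear Approximation}

Write $x_i=iT/n+u_i$, where $u\in\mathbb R^n$ is indexed modulo $n$. Substituting
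\[
\frac{KT}{jT/n+d}=\frac{Kn}{j}-\frac{A}{j^2}\,d+O(d^2)
\]
into \eqref{eq:force}, we get
\begin{equation}\label{eq:linear}
KF_i=-(Lu)_i+O(|u|^2),\qquad\text{where}\quad (Lu)_i=A\sum_{j=1}^m\frac{w_j}{j^2}\,(2u_i-u_{i-j}-u_{i+j}).
\end{equation}
The operator $L$ is symmetric. We call its quadratic form the \emph{energy}:
\begin{equation}\label{eq:energy}
E(u)=\langle u,Lu\rangle=A\sum_{j=1}^m\frac{w_j}{j^2}\,D_j(u),\qquad\text{where}\quad D_j(u)=\sum_{i=1}^n(u_{i+j}-u_i)^2 .
\end{equation}
Note that $D_1(u)>0$ unless $u$ is constant.

\subsection{The Decrease of Energy}

Partition the nodes into groups. In one \emph{period} the groups take turns in a fixed order, and the nodes of a group move simultaneously. DWARF will have $n$ groups of one node, and M-DWARF one group of $n$ nodes.

To analyze a period, we use the energy argument behind the Ostrowski--Reich theorem on successive over-relaxation (\cite{reich,ostrowski}; see \cite{keller} for semidefinite matrices). In desynchronization, the closest idea that we know is due to Deligiannis, Mota, Smart and Andreopoulos \cite{fast}, who treat a variant of the linear DESYNC algorithm as gradient descent on what is here $D_1$. Thus the argument is classical, and our contribution is to apply it to both systems through \eqref{eq:linear}. We give it in full.

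\begin{lemma}[Energy Criterion]\label{lem:energy}
Suppose that
\begin{itemize}
\item[(i)] $E(u)>0$ for every nonconstant $u$, and
\item[(ii)] $E(h)<2|h|^2$ for every nonzero $h$ supported in a single group.
\end{itemize}
Then the map $P$ that advances the intervals by one period is stable.
\end{lemma}

\begin{proof}
Each $\delta\in V$ has the form $\delta_i=u_i-u_{i-1}$, with $u$ unique up to an additive constant. By \eqref{eq:energy} and (i), $\|\delta\|=\sqrt{E(u)}$ is a norm on $V$.

By \eqref{eq:linear}, the linearized move of a group is $u\mapsto u-h$, where $h$ agrees with $Lu$ on the group and is zero elsewhere. Hence $\langle h,Lu\rangle=|h|^2$, and the symmetry of $L$ gives
\begin{equation}\label{eq:key}
E(u-h)=E(u)-2|h|^2+E(h).
\end{equation}
By (ii), the move strictly lowers the energy unless $h=0$. If $h=0$ at every move of a period, then $u$ never changes and $Lu$ vanishes on every group. In that case $E(u)=0$, so $\delta=0$.

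Let $M:V\to V$ be the derivative of $P$ at $\Delta^*$ along $V$. It is the composition of the linearized moves, so we have shown that $\|M\delta\|<\|\delta\|$ for $\delta\ne0$. The unit sphere of $V$ is compact, and therefore $q=\|M\|<1$.

It follows that the $n-1$ eigenvalues of $M$ have modulus at most $q$. The remaining eigenvalue of the Jacobian, on $\mathbb R^n/V$, is $1$ because $P$ preserves $\sum_i\Delta_i$. This proves (a). For small $\delta\in V$, the vector $P(\Delta^*+\delta)-\Delta^*$ is again in $V$, and
\[
\|P(\Delta^*+\delta)-\Delta^*\|\le q\|\delta\|+O(\|\delta\|^2)\le\frac{1+q}2\,\|\delta\|.
\]
Iterating this inequality proves (b).
\end{proof}

\subsection{The Bound on the Number of Nodes}

\begin{theorem}[DWARF]\label{thm:dwarf}
For $n\ge3$, the system \eqref{eq:dwarf} is stable if $As_m<1$. With the published step size, this holds for $3\le n\le3.17\times10^9$.
\end{theorem}

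\begin{proof}
In $n$ steps the nodes $0,\dots,n-1$ move in turn and the labels return to their initial values. So $G^n$ is the period map for groups of one node. All weights are $1$, so $E\ge AD_1$, which gives (i). Each diagonal entry of $L$ is $2As_m$. Hence a nonzero $h$ supported at one node has
\[
E(h)=2As_m|h|^2<2|h|^2,
\]
which gives (ii). By Lemma~\ref{lem:energy}, $G^n$ is stable.

Property (a) passes to $G$, because $G$ preserves $\sum_i\Delta_i$ and the $n$th powers of its Jacobian's eigenvalues on $V$ have modulus less than $1$. Property (b) passes to $G$, because $G,\dots,G^{n-1}$ fix $\Delta^*$ and are Lipschitz near it.

Finally, with the published step size and $n\le3.17\times10^9$, we have $As_m<0.6078\times1.645<1$.
\end{proof}

This range contains the range $n\le1.29\times10^7$ of \cite{source}, which comes from the stronger requirement $As_m\le1/2$. The constant $1$ is best possible. If $As_m>1$, then \eqref{eq:key} shows that every move with $h\neq 0$ raises the energy, and the same argument shows that the equilibrium repels. With the published step size this happens for all $n\ge3.19\times10^9$, where $As_m>0.608\times1.6449>1$.

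\section{Stability Analysis of M-DWARF (the Multi-Hop Star Model)}

The multi-hop case needs no new argument. We identify the weights and check the same two conditions.

\subsection{Definition}

In the M-DWARF system of \cite[Section II]{source}, all nodes move at once. With our numbering of the intervals, one period is
\begin{equation}\label{eq:mdwarf}
\Delta_i'=\Delta_i+KF_i-KF_{i-1},\qquad i=1,\dots,n.
\end{equation}
The stability result of \cite{source} concerns the star topology, where any two nodes are within two hops and so perceive each other. The equations are written there for even $n$. Taking $m=\lfloor(n-1)/2\rfloor$ as before covers odd $n$ as well.

\subsection{Force Component}

In \cite[Section II-B]{source}, the repulsion from the $j$th node on either side enters up to three components of the force. The \emph{closest} component adds it with a coefficient $R_j\in\{0,1\}$. The \emph{resistance} component adds it if a farther node on that side is perceived, and the \emph{absorption} component subtracts it if a nearer one is perceived. On a star, the force is therefore \eqref{eq:force} with
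\[
w_j=R_j+\mathbf 1_{\{j<m\}}-\mathbf 1_{\{j>1\}}.
\]
Two values of $R_j$ occur in \cite{source}. The Jacobian of the star is computed there with $R_j=1$ for every $j$. For $m\ge2$ this gives
\begin{equation}\label{eq:w1}
w=(2,1,\dots,1,0).
\end{equation}
The definition of the closest component, however, gives $R_1=1$ and $R_j=0$ for $j>1$, so that
\begin{equation}\label{eq:w2}
w=(2,0,\dots,0,-1).
\end{equation}
For $m=1$, both are to be read as $w=(1)$. We prove stability for both choices.

\subsection{Stability Analysis}

\begin{theorem}[M-DWARF on a Star]\label{thm:mdwarf}
For $n\ge3$, the system \eqref{eq:mdwarf} with the weights \eqref{eq:w1} or \eqref{eq:w2} is stable if $2A(1+s_{m-1})<1$. With the published step size, this holds for $3\le n\le299{,}307$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:energy} with a single group. For \eqref{eq:w1}, and whenever $m=1$, the weights are nonnegative and $w_1\ge1$, so $E\ge AD_1$. For \eqref{eq:w2} with $m\ge2$, write $u_{i+m}-u_i$ as a sum of $m$ consecutive differences. The Cauchy--Schwarz inequality gives $D_m\le m^2D_1$, so again $E=A(2D_1-D_m/m^2)\ge AD_1$. This proves (i).

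Since $0\le D_j(h)\le4|h|^2$, both choices satisfy
\[
E(h)\le4A|h|^2\sum_{j=1}^m\frac{\max(w_j,0)}{j^2}\le4A(1+s_{m-1})|h|^2<2|h|^2
\]
for $h\ne0$. This proves (ii).

Finally, with the published step size and $n\le299{,}307$, we have $A<0.18904$ and $2(1+s_{m-1})<5.28987$. The product of these two numbers is less than $1$.
\end{proof}

For comparison, the Jacobian of \eqref{eq:mdwarf} is $I-L$. With the weights \eqref{eq:w1} and even $n$, this is the circulant matrix obtained in \cite{source}. (The upper limit $n-2$ in the diagonal entry printed there should be $n/2-2$, as the preceding line of that computation shows.)

Theorem~\ref{thm:mdwarf} uses only that all nodes perceive each other, so it holds for the same model on every network of diameter at most two. For other topologies the linearized force need not be symmetric, and we do not address the conjecture of \cite{source} that they are also locally stable.

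\end{document}
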